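\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf Sign Patterns of Inverse Doubly-Nonnegative Matrices with a Prescribed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign pattern of an inverse doubly-nonnegative matrix is studied when the graph of the matrix is also prescribed. A necessary and sufficient condition, checkable in polynomial time, is obtained for all connected graphs whose blocks are complete graphs, bipartite graphs, cycles or books. On these graphs, each feasible pattern has a completely positive realization with any given distinct positive eigenvalues. In contrast, feasibility is shown to be complete for the existential theory of the reals, already for series-parallel graphs that are one edge away from bipartite and have no odd cycle longer than five. A nine-vertex graph is also given on which inverse doubly-nonnegative matrices have more sign patterns than inverse completely positive ones.
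\end{abstract}

\noindent {\bf Keywords and Subject Classifications:} sign pattern matrices (15B35), positive matrices (15B48), graphs and linear algebra (05C50), computational difficulty of problems (68Q17)

\section{Introduction and Problem Formulation}

The sign patterns of inverse-positive matrices have long been understood \cite{jlr,fg}. The corresponding question for doubly-nonnegative matrices, i.e.\ entry-wise nonnegative and positive semidefinite ones, arises for network Gramians and covariance matrices. Following work of Fiedler \cite{fiedler}, Roy and Xue \cite{rx} proved that a symmetric pattern of negative and nonnegative entries, with positive diagonal, belongs to the inverse of an irreducible doubly-nonnegative matrix exactly when its negative entries form a connected graph. They also showed that the pattern is unique when the graph of the matrix is a tree. The strongest later results known to us are those of Shaked-Monderer \cite{sm}, who extended the characterization to $\{+,-,0\}$ patterns and to completely positive matrices, and showed that the graph determines the pattern exactly when it is bipartite. These results list the patterns when the zeros of the matrix may be placed freely, or when there is only one pattern. In a network model the zeros are given, and there are usually many patterns.

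Here, the characterization of \cite{rx} is extended to a prescribed graph. We obtain an exact criterion for a class that includes the complete graphs, the bipartite graphs, the cacti, and all graphs with no odd cycle longer than three. We then show that just outside this class the problem is as hard as solving arbitrary polynomial inequalities.

Throughout, $A=[a_{ij}]$ is an invertible $n\times n$ doubly-nonnegative matrix, $n\ge2$, with inverse $B=[b_{ij}]$. Its graph $\Gamma$, whose edges are the pairs $i\ne j$ with $a_{ij}>0$, is assumed connected. The matrix is {\em completely positive} if $A=LL^T$ for some nonnegative rectangular $L$. The sign matrix $S(B)$ has entries $\sgn b_{ij}\in\{+,0,-\}$, which we multiply and order like $1,0,-1$. (In \cite{rx}, $0$ is merged with $+$.) A candidate pattern $S=[s_{ij}]$ is always taken to be symmetric with $+$ on the diagonal. Its {\em negative-sign graph} $\Delta(S)$ has the edges $ij$ with $s_{ij}=-$. We call $S$ {\em $\Gamma$-feasible} if $S=S(A^{-1})$ for some $A$ with graph $\Gamma$, and we call $A$ a {\em realization}.

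A {\em block} of $\Gamma$ is a maximal connected subgraph with no cut vertex of its own. A {\em book} consists of an edge $oo'$, the spine, and one or more further vertices, the pages, each adjacent to exactly $o$ and $o'$. The complexity class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP \cite{matousek}.

Two known facts are used.
\begin{itemize}
\item[(F1)] A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is entry-wise positive if the matrix is irreducible \cite{bp}.
\item[(F2)] A symmetric nonnegative matrix is completely positive if its comparison matrix, obtained by negating the off-diagonal entries, is positive semidefinite \cite{djl}. In particular, diagonal dominance suffices.
\end{itemize}
We also use block inversion in the form
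\begin{equation}\label{block}
K=\begin{bmatrix}C^{-1}+H^TN^{-1}H&-H^TN^{-1}\\-N^{-1}H&N^{-1}\end{bmatrix},\qquad
K^{-1}=\begin{bmatrix}C&CH^T\\HC&HCH^T+N\end{bmatrix}.
\end{equation}
If $C$ and $N$ are positive definite then so is $K$. Every partitioned positive definite matrix has this form, with $N=K_{22}^{-1}$ and $H=-NK_{21}$. The principal submatrix on an index set $U$ is written $K[U]$.

Three questions are addressed. 1) Which sign matrices are $\Gamma$-feasible? 2) For which graphs can an efficient criterion be expected? 3) Does the answer change if the realization must be completely positive?

\section{Results}

The first theorem gives a local form of the connectivity condition for every graph, and an exact criterion for the class described above.

\begin{theorem}\label{t1}
(a) For any connected graph $\Gamma$ and any $\Gamma$-feasible $S$, each vertex together with its neighbors in $\Gamma$ induces a connected subgraph of $\Delta(S)$.

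(b) Suppose that each block of the connected graph $\Gamma$ is complete, bipartite, an odd cycle or a book. Then $S$ is $\Gamma$-feasible if and only if the following conditions hold.
\begin{enumerate}
\item[1)] $s_{ij}=s_{ic}s_{cj}$ whenever a vertex $c$ separates $i$ from $j$ in $\Gamma$.
\item[2)] The vertices of each complete block induce a connected subgraph of $\Delta(S)$.
\item[3)] On each bipartite block, $s_{ij}$ is $+$ within a color class and $-$ between the classes.
\item[4)] On each odd-cycle block, with vertices labeled consecutively modulo its length $m$, and for each $i$, the sequence $(-1)^ks_{i,i+k}$, $k=1,\dots,m-1$, is nonincreasing and has at most one zero.
\item[5)] On each book block, there are reals $\theta_i$, with $0=\theta_o<\theta_i<\theta_{o'}<2$ for all pages $i$, such that $\hat s_{ij}=\sgn(1-|\theta_i-\theta_j|)$. Here $\hat s_{ij}=-s_{ij}$ if exactly one of $i,j$ is a page, and $\hat s_{ij}=s_{ij}$ otherwise.
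\end{enumerate}
These conditions can be checked in polynomial time. When they hold, $S$ has a completely positive realization with graph $\Gamma$ and any prescribed eigenvalues $\lambda_1>\dots>\lambda_n>0$.
\end{theorem}

\begin{proof}
For (a), let ${\bf x}=A{\bf e}_v$. This vector is positive on $v$ and its neighbors, is zero elsewhere, and satisfies $B{\bf x}={\bf e}_v$. Suppose that the subgraph of $\Delta(S)$ induced by its support has a component $U$ not containing $v$. Then
\[
0=\sum_{i\in U}x_i(B{\bf x})_i={\bf x}_U^TB[U]{\bf x}_U+\sum_{i\in U,\,j\notin U}x_ib_{ij}x_j.
\]
The first term on the right is positive and the others are nonnegative, a contradiction.

For (b), we show that the conditions are necessary, and that they yield realizations arbitrarily close to $I$. Single blocks are considered first.

{\em Complete graphs.} Necessity follows from (a). Conversely, let $E_-$ and $E_+$ be the $0$--$1$ matrices marking the negative and the positive off-diagonal entries of $S$. For small $\varepsilon>0$, the matrix $(I-\varepsilon E_-)^{-1}$ is entry-wise positive by (F1). So is $(I-\varepsilon E_-+\delta E_+)^{-1}$ for sufficiently small $\delta>0$, and this is the required realization.

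{\em Bipartite graphs} (this case is known \cite{sm}). Let $D$ be diagonal, with $1$ on one color class and $-1$ on the other. By (F1), $DBD=(DAD)^{-1}$ is positive. Thus every $A$ with this graph has the pattern in 3), including those near $I$.

{\em Odd cycles.} Fix $i$, and put $g_j=(-1)^{j-i}b_{ij}$ for $i\le j\le i+m$. Then $g_i>0$ and
\[
a_{jj}g_j-a_{j,j-1}g_{j-1}-a_{j,j+1}g_{j+1}=0\qquad(i<j<i+m).
\]
Suppose that $g_k\ge0$, where $i+1<k<i+m$. The equations for $i<j<k$ form a tridiagonal system with a nonnegative, nonzero right side. Its matrix is obtained from a principal submatrix of $A$ by negating alternate rows and columns, so (F1) gives $g_j>0$ for $i<j<k$. This proves 4).

Conversely, assume 4). For integers $i,j$, let $\sigma(i,j)=(-1)^{j-i}s_{ij}$ if $i\le j\le i+m$. Set $\sigma(i,j)=+$ for $j<i$ and $\sigma(i,j)=-$ for $j>i+m$. Since $m$ is odd,
\begin{equation}\label{anti}
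\sigma(j,i+m)=-\sigma(i,j).
\end{equation}
Each row of $\sigma$ is nonincreasing with at most one zero. By (\ref{anti}), each column is nondecreasing with at most one zero. Two copies $\{j\}$ and $\{i^*\}$ of the integers can therefore be merged, each keeping its own strict order, so that $j$ precedes, ties with, or follows $i^*$ according as $\sigma(i,j)$ is $+$, $0$ or $-$. Since $i^*$ lies between $i$ and $i+m$, the classes of tied elements can be numbered by consecutive integers. By (\ref{anti}), the bijection $j\mapsto j^*$, $i^*\mapsto i+m$ preserves the order, so it shifts this numbering by a constant $L>0$. Let $\theta_j$ be the number of $j$ divided by $L$. Then $\theta_j$ is strictly increasing, $\theta_{j+m}=\theta_j+2$, and
\[
\sigma(i,j)=\sgn(1+\theta_i-\theta_j).
\]

For $\rho>0$, put $\ell_k=\rho(\theta_{k+1}-\theta_k)$, and define $A$ on the cycle by
\[
a_{k,k+1}=1/\sinh\ell_k,\qquad a_{kk}=\coth\ell_{k-1}+\coth\ell_k.
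\]
This matrix is strictly diagonally dominant. Its inverse is given by the usual Green's function on a circle. Specifically, fix $i$ and let $x_j=(-1)^{j-i}\sinh\bigl(\rho(1+\theta_i-\theta_j)\bigr)$ for $i\le j\le i+m$, noting that $x_{i+m}=x_i$. The identities
\[
\coth\ell\,\sinh t-\frac{\sinh(t\mp\ell)}{\sinh\ell}=\pm\cosh t
\]
give $A{\bf x}=2(\cosh\rho){\bf e}_i$. Hence $S(A^{-1})=S$. Also, $A/2\to I$ as $\rho\to\infty$.

{\em Books.} Let $K=DAD$, where $D$ is $1$ on the spine and $-1$ on the pages, so that $S(K^{-1})=[\hat s_{ij}]$. Apply (\ref{block}) with the spine first. Then $N$ is diagonal and the rows ${\bf h}_i^T$ of $H$ are positive. With ${\bf h}_o={\bf e}_1$ and ${\bf h}_{o'}={\bf e}_2$, the off-diagonal entries of $K^{-1}$ are the inner products of the plane vectors $C^{1/2}{\bf h}_i$. The page vectors lie strictly inside the cone of the two spine vectors. Writing $\pi\theta_i/2$ for the angle between the vectors of $o$ and $i$ gives 5).

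Conversely, assume 5). If $\theta_{o'}<1$, every $\hat s_{ij}$ is $+$. We then take a matrix near $I$ whose graph is the book without its spine, which is bipartite, and add a sufficiently small spine entry. Otherwise $\theta_{o'}=1+\delta$ with $0\le\delta<1$. For small $\varepsilon>0$, replace each value $\theta$ by
\[
\varepsilon\theta\ \text{ on }[0,\delta],\qquad \tfrac12\ \text{ on }(\delta,1),\qquad 1+\varepsilon(\theta-1)\ \text{ on }[1,1+\delta].
\]
This preserves 5). Take unit vectors at the angles $\pi\theta_i/2$. The Gram matrix $C$ of the two spine vectors is close to $I$, and $(C^{-1})_{12}\ge0$. Each page vector is a combination of the spine vectors with a positive coefficient vector ${\bf h}_i$. Use (\ref{block}) with $N=I$ and rows $\mu{\bf h}_i^T$ in $H$, where $\mu>0$ is small. Then $K_{oo'}>0$, and $DKD$ is a realization close to $I$.

{\em Cut vertices.} Let the vertex set be $V_1\cup V_2$, where $V_1\cap V_2=\{c\}$ and each edge lies within $V_1$ or $V_2$. Apply (\ref{block}) to $A$ with $V_1$ first. Only column $c$ of $H$ is nonzero, and hence
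\begin{equation}\label{cut}
b_{ij}=b_{ic}b_{cj}/b_{cc}\qquad(i\in V_1,\ j\in V_2).
\end{equation}
Also, the positive definite matrix $B[V_1]^{-1}$ differs from $A[V_1]$ only in position $(c,c)$, so it realizes $S[V_1]$ on the induced graph. The same holds for $V_2$. Repeated splitting proves the necessity of 1)--5).

For sufficiency, take by induction realizations $A_1,A_2$ of $S[V_1],S[V_2]$ near the identity, scaled so that $(A_k^{-1})_{cc}=1$. Pad them with zeros, and put $A=A_1+A_2-{\bf e}_c{\bf e}_c^T$. Eliminating $V_2\setminus\{c\}$ from $A$ leaves the Schur complement $A_1$, and symmetrically. Thus $A$ is positive definite and $B[V_k]=A_k^{-1}$. By (\ref{cut}) and 1), $A$ realizes $S$, and it is near $I$.

{\em Remaining claims.} Realizations near $I$ are completely positive by (F2). Let $\Lambda$ be a diagonal matrix near $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $A$ near $I$, the ordered eigenvalues of $\Lambda^{1/2}A\Lambda^{1/2}$ are smooth in $(\Lambda,A)$, and at $A=I$ they are the diagonal entries of $\Lambda$. By the implicit function theorem, for each $A$ close enough to $I$, some $\Lambda$ makes them equal to $\lambda_1,\dots,\lambda_n$. (This is a familiar device in inverse eigenvalue problems; cf.\ \cite{ms}.) The congruence preserves the graph, the inverse sign pattern and complete positivity.

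Conditions 1)--4) can be checked directly. In 5), if $\hat s_{ij}\ne+$, then exactly one $k\in\{i,j\}$ must have $\hat s_{ko'}\ne+$, namely the one with the smaller $\theta_k$. The condition is therefore a system of linear equations and strict linear inequalities, which can be decided by linear programming.
\end{proof}

To illustrate the role of the graph, let $n=4$, and let $S$ be $-$ on the pairs $12$, $23$, $34$ and $+$ elsewhere. This pattern is feasible for the complete graph. It remains feasible if the edge $14$ is deleted, by 5) with $(\theta_2,\theta_1,\theta_4,\theta_3)=(0,\,0.5,\,1.3,\,1.8)$. It is infeasible if the edge $24$ is deleted instead, by (a) applied to vertex $4$.

\medskip
{\em Remark 1:} Since $\Gamma$ is connected, (a) implies that $\Delta(S)$ is connected. Together with (b) for the complete graph, this recovers the main theorem of \cite{rx} and its extension in \cite{sm}, now with a prescribed simple spectrum. The tree theorem of \cite{rx} follows from 1) and 3). Further, if $\Gamma$ has no odd cycle longer than three, then each block is bipartite, complete on four vertices, or a book \cite{maffray}. Part (b) thus covers all connected graphs on which every doubly-nonnegative matrix is completely positive, since these are the graphs with no such cycle \cite{kb}.

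\medskip
{\em Remark 2:} Realizations near $I$ also settle a reverse question considered in \cite{sm}, whose completely positive case was, to our knowledge, left open. If $\Delta(S)$ is connected, then all completely positive matrices with inverse pattern $S$ have the same graph if and only if $S$ has no off-diagonal $+$. Indeed, without such an entry the graph is complete by (F1). If $s_{ij}=+$ with $i\ne j$, take an entry-wise positive realization $A$ near $I$, and put
\[
A(t)=\bigl(A^{-1}+t({\bf e}_i{\bf e}_j^T+{\bf e}_j{\bf e}_i^T)\bigr)^{-1},\qquad0\le t\le\tfrac12.
\]
By continuity from the case $A=I$, every $A(t)$ is strictly diagonally dominant with positive diagonal, and $A(\frac12)$ has a negative entry. At the first $t$ for which an entry vanishes, $A(t)$ is completely positive by (F2). Its inverse has pattern $S$, and its graph is not complete.

\medskip
We turn to the second question. The next theorem shows that no polynomial-time criterion covers all graphs unless $\mathrm P=\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$.

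\begin{theorem}\label{t2}
Given $\Gamma$ and $S$, deciding whether $S$ is $\Gamma$-feasible is $\exists\mathbb R$-complete. This holds even if $S$ has no zeros, and $\Gamma$ is series-parallel, becomes bipartite on deleting one edge, and has no odd cycle longer than five. Under the same restrictions, it also holds if $+$ is read as ``nonnegative'', and if the realization must be completely positive.
\end{theorem}

\begin{proof}
Membership in $\exists\mathbb R$ follows by writing $A=LL^T$ and $AB=I$ together with the sign conditions. In the completely positive case, $L$ is nonnegative with $n(n+1)/2$ columns, by Carath\'eodory's theorem.

{\em Step 1: the problem to be encoded.} A simple pseudoline arrangement is a family of $m\ge3$ graphs of continuous functions on $\mathbb R$, such that every two meet exactly once and cross there, and no three share a point. Number them from top to bottom on the far left. The arrangement is described by the order in which each curve meets the others. It is {\em stretchable} if some family of straight lines has the same description. Deciding this is $\exists\mathbb R$-complete \cite{mnev,shor}; see \cite{matousek}.

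Form, in polynomial time, a sign matrix $\Sigma$ with rows $u=1,\dots,m+1$ and one column $v$ for each of the $1+m(m+1)/2$ regions. For $u\le m$, the entry $\Sigma_{uv}$ is $+$ if curve $u$ passes above region $v$, and $-$ otherwise. Row $m+1$ is all $+$. We need two facts, which express the known link between stretchability and sign matrices of minimum rank three (cf.\ \cite{bk}).
\begin{itemize}
\item[(i)] If the arrangement is stretchable, then $\Sigma_{uv}=\sgn(\alpha_uX_v+\beta_u-Y_v)$ for some reals with $\alpha_1<\dots<\alpha_{m+1}$.
\item[(ii)] If $\Sigma_{uv}=\sgn({\bf p}_u^T{\bf q}_v)$ for some vectors in $\mathbb R^3$, then the arrangement is stretchable.
\end{itemize}
For (i), choose a point $(X_v,Y_v)$ in each region of the straight arrangement, and add a line of larger slope passing above all these points.

For (ii), perturb the ${\bf p}_u$ so that any three are independent, and scale the ${\bf q}_v$ into the plane ${\bf p}_{m+1}^T{\bf q}=1$. There ${\bf p}_1,\dots,{\bf p}_m$ define lines in general position. These have $1+m(m+1)/2$ regions, so their regions have exactly the sign vectors of the given ones. Take as upward the direction from the point of the bottom region to that of the top region. Then no line is vertical, and $+$ again means ``passes above''. For any three curves, exactly one of the eight sign vectors is absent. It identifies the middle curve on the far left, and tells whether the other two cross above or below it. The sign vectors therefore determine the description up to a left--right reflection, which proves (ii).

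{\em Step 2: the graph and the pattern.} The graph $\Gamma$ has the following vertices and edges:
\begin{itemize}
\item two adjacent vertices $o,o'$;
\item for each row $u$, vertices $r_u,r'_u$, each adjacent to both $o$ and $o'$;
\item for each column $v$, a vertex $y_v$ adjacent to $o$ and a vertex $y'_v$ adjacent to $o'$;
\item for each pair $(u,v)$, vertices $x_{uv},x'_{uv}$, each adjacent to both $y_v$ and $y'_v$.
\end{itemize}
The vertices carrying the index $v$ form {\em branch $v$}. The graph is series-parallel with terminals $o,o'$. Deleting $oo'$ leaves a bipartite graph with classes $\{o,o',x_{uv},x'_{uv}\}$ and $\{r_u,r'_u,y_v,y'_v\}$, in which every path from $o$ to $o'$ has length two or four. Thus $\Gamma$ is as claimed.

Let $D$ be $1$ on the first class and $-1$ on the second. We work with $K=DAD$ and $G=K^{-1}=DBD$. The entry $K_{oo'}$ must be positive, and the entries of $K$ on all other edges negative.

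Define $S=D\hat SD$, where the pattern $\hat S$ intended for $G$ is as follows. It is $+$ on any two unprimed vertices and on any two primed vertices. Between an unprimed and a primed vertex it is $-$, except that $\hat S(r_u,r'_w)=+$ for all $u,w$, and
\begin{align}
\hat S(x_{uv},r'_w)=\hat S(r_u,x'_{wv})&=\begin{cases}\sgn(u-w),&u\ne w,\\-\Sigma_{uv},&u=w,\end{cases}\label{e1}\\
\hat S(x_{uv},x'_{wv})&=\begin{cases}\sgn(u-w),&u\ne w,\\ \Sigma_{uv},&u=w.\end{cases}\label{e2}
\end{align}
All versions of the theorem follow from the next two steps.

{\em Step 3: a realization, with $+$ read as nonnegative, implies stretchability.} Each entry of $G$ then has the sign given by $\hat S$ or is zero, and it is nonzero wherever $S$ is $-$. Apply (\ref{block}) to $K$ with $\{o,o'\}$ first. The matrix $N$ is block diagonal along the components of $\Gamma-\{o,o'\}$, and its blocks are positive by (F1). Every component is adjacent to both $o$ and $o'$, so every row ${\bf h}(z)^T$ of $H$ is positive. Define $\xi_{uv},\eta_{uv}>0$ by
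\[
{\bf h}(x_{uv})\propto(1,\xi_{uv})^T,\qquad{\bf h}(x'_{uv})\propto(\eta_{uv},1)^T.
\]
The inequalities $G(x_{uv},o')\le0$ and $G(x'_{uv},o)\le0$ give $\xi_{uv}\le-c_{12}/c_{22}$ and $\eta_{uv}\le-c_{12}/c_{11}$. Since $C$ is positive definite, any $\xi_{uv}$ times any $\eta_{u'v'}$ is less than $1$.

The entry $G(x_{uv},r'_u)$ is a positive multiple of $G(o,r'_u)+\xi_{uv}G(o',r'_u)$. Here $G(o',r'_u)>0$, because $S$ is $-$ in that position. By (\ref{e1}), $\xi_{uv}\le\xi_{uv'}$ whenever $\Sigma_{uv}=+$ and $\Sigma_{uv'}=-$. The vertex $r_u$ gives the same inequality for $\eta$. Let $\xi_u$ and $\eta_u$ be the maxima of $\xi_{uv}$ and $\eta_{uv}$ over the columns with $\Sigma_{uv}=+$; the bottom region is such a column. Then, coordinate-wise,
\begin{equation}\label{order}
(\xi_{uv},\eta_{uv})\le(\xi_u,\eta_u)\ \text{ if }\Sigma_{uv}=+,\qquad
(\xi_{uv},\eta_{uv})\ge(\xi_u,\eta_u)\ \text{ if }\Sigma_{uv}=-.
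\end{equation}

Now fix $v$, and let $Z=\{y_v,y'_v\}$. The two rows of $H$ indexed by $Z$ form the matrix
\[
H_v=N[Z]\operatorname{diag}(-K_{oy_v},-K_{o'y'_v}),
\]
which is invertible. Any other vertex $z$ of branch $v$ has its neighbors in $Z$. By $KG=I$, row $z$ of $G$ is, outside column $z$, a combination of the rows indexed by $Z$, say with coefficient vector ${\bf w}_z$. The columns $o,o'$ show that ${\bf h}(z)^T={\bf w}_z^TH_v$. For two distinct such vertices we obtain
\[
G(z,z')={\bf w}_z^TG[Z]{\bf w}_{z'}={\bf h}(z)^TF_v{\bf h}(z'),\qquad F_v=H_v^{-1}G[Z]H_v^{-T},
\]
and $F_v$ is positive definite. Put $f_v(\xi,\eta)=(1,\xi)F_v(\eta,1)^T$. By (\ref{e2}), $f_v(\xi_{uv},\eta_{uv})$ is nonnegative if $\Sigma_{uv}=+$ and negative if $\Sigma_{uv}=-$.

Suppose that $0<\xi\le\xi'$, $0<\eta\le\eta'$ and $\xi'\eta'<1$. Then $(1,\xi')$ and $(\eta',1)$ are nonnegative combinations of $(1,\xi)$ and $(\eta,1)$. Hence $f_v(\xi,\eta)\ge0$ implies $f_v(\xi',\eta')\ge0$. By (\ref{order}), it follows that $f_v(\xi_u,\eta_u)\ge0$ exactly when $\Sigma_{uv}=+$. But $f_v(\xi_u,\eta_u)={\bf p}_u^T{\bf q}_v$, where
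\[
{\bf p}_u=(\eta_u,\ \xi_u,\ 1+\xi_u\eta_u)^T,\qquad{\bf q}_v=\bigl((F_v)_{11},\ (F_v)_{22},\ (F_v)_{12}\bigr)^T.
\]
A slight increase in the last coordinate of each ${\bf q}_v$ makes all the signs strict, and (ii) applies.

{\em Step 4: stretchability implies a completely positive realization with strict signs.} Take the numbers in (i). Let $\kappa,\varepsilon,\mu>0$ be small, chosen in this order, and put $q=1+\kappa$ and $\gamma_u=5(2\beta_u-q\alpha_u^2)/(24q)$. We now define
\begin{align*}
\xi_u&=\tfrac15+\varepsilon\alpha_u+\varepsilon^2\gamma_u,&\xi_{uv}&=\xi_u-\Sigma_{uv}\varepsilon^3,\\
\eta_u&=\tfrac15-\varepsilon\alpha_u+\varepsilon^2\gamma_u,&\eta_{uv}&=\eta_u-\Sigma_{uv}\varepsilon^3,
\end{align*}
\[
C=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad
F_v=\begin{bmatrix}\frac{13}5q-\varepsilon X_v-5\varepsilon^2Y_v&-q\\-q&\frac{13}5q+\varepsilon X_v-5\varepsilon^2Y_v\end{bmatrix}.
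\]
The matrix $M_v=F_v-C$ is close to $\frac35I$, and its off-diagonal entry is $-\kappa$. Assign vectors to the vertices by
\begin{align*}
{\bf h}(o)&={\bf e}_1,&{\bf h}(o')&={\bf e}_2,\\
{\bf h}(r_u)&=(2-\eta_u,\,1-2\eta_u)^T,&{\bf h}(r'_u)&=(1-2\xi_u,\,2-\xi_u)^T,\\
{\bf h}(y_v)&=M_v^{-1}{\bf e}_1,&{\bf h}(y'_v)&=M_v^{-1}{\bf e}_2,\\
{\bf h}(x_{uv})&=(1,\xi_{uv})^T,&{\bf h}(x'_{uv})&=(\eta_{uv},1)^T.
\end{align*}

We build $K$ by two applications of (\ref{block}), each with a block-diagonal $N$. Start from the inverse block $C$ on $\{o,o'\}$. Adjoin each vertex $z\in\{r_u,r'_u\}$ with $N$-block $1$ and $H$-row $\mu{\bf h}(z)^T$. Adjoin each pair $\{y_v,y'_v\}$ with $N$-block and $H$-block both equal to $M_v^{-1}$. In the resulting matrix, this pair has diagonal block $M_v$ and is coupled to $\{o,o'\}$ by $-I$.

In the second application, adjoin each $z\in\{x_{uv},x'_{uv}\}$ with $N$-block $1$. Its $H$-row is $\mu_v(M_v{\bf h}(z))^T$ in the columns $y_v,y'_v$, and zero elsewhere. The vectors $M_v{\bf h}(z)$ are positive, so $\mu_v>0$ can be chosen to make
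\[
K_{y_vy'_v}=-\kappa+\mu_v^2\sum_z(M_v{\bf h}(z))_1(M_v{\bf h}(z))_2=0.
\]
The matrix $K$ is positive definite with graph $\Gamma$. It is negative on all edges except $oo'$, where $K_{oo'}=\frac13+O(\kappa)+O(\mu^2)$. Thus $A=DKD$ is doubly nonnegative.

The comparison matrix of $A$ is $K$ with the entries on $oo'$ negated. Its Schur complement onto $\{o,o'\}$ has diagonal entries $\frac23$ and off-diagonal entry $\frac13-2K_{oo'}$, which is close to $-\frac13$. The comparison matrix is therefore positive definite, and $A$ is completely positive by (F2).

It remains to check the signs. By (\ref{block}), an off-diagonal entry $G(z,z')$ is a positive multiple of ${\bf h}(z)^TF_v{\bf h}(z')$ if both vertices lie in branch $v$, and of ${\bf h}(z)^TC{\bf h}(z')$ if they share no branch. At $\kappa=\varepsilon=0$ the data are as follows, up to positive factors. For primed vertices the two coordinates are exchanged.
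\[
\begin{array}{c|ccc}
z&{\bf h}(z)&C{\bf h}(z)&F_v{\bf h}(z)\\\hline
o,\ y_v&(1,0)&(2,-1)&(13,-5)\\
x_{uv}&(5,1)&(3,-1)&(5,-1)\\
r_u&(3,1)&(5,-1)&\text{not needed}
\end{array}
\]
In every position outside (\ref{e1}) and (\ref{e2}), the resulting product is nonzero and has the sign given by $\hat S$. These signs persist for small $\kappa$ and $\varepsilon$. The signs (\ref{e1}) follow from
\[
{\bf h}(x_{uv})^TC{\bf h}(r'_w)=3(\xi_{uv}-\xi_w),\qquad
{\bf h}(r_u)^TC{\bf h}(x'_{wv})=3(\eta_{wv}-\eta_u).
\]
Finally, expansion in $\varepsilon$ gives
\[
{\bf h}(x_{uv})^TF_v{\bf h}(x'_{wv})=\tfrac{12}5q\,\varepsilon(\alpha_u-\alpha_w)+O(\varepsilon^2),
\]
and for $u=w$ this product equals
\[
\varepsilon^2\bigl(\tfrac{24}5q\gamma_u+q\alpha_u^2+2\alpha_uX_v-2Y_v\bigr)+O(\varepsilon^3)
=2\varepsilon^2(\alpha_uX_v+\beta_u-Y_v)+O(\varepsilon^3).
\]
Hence (\ref{e2}) holds for small $\varepsilon$, and $S(A^{-1})=S$.
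\end{proof}

{\em Remark 3:} The three restrictions on $\Gamma$ in Theorem \ref{t2} mark an exact boundary. Consider the connected graphs of treewidth at most $w$ that become bipartite on deleting at most $e$ edges and have no odd cycle longer than $\ell$. If $w\le1$, $e=0$ or $\ell<5$, then $\Gamma$-feasibility is decidable in polynomial time by Theorem \ref{t1} and Remark 1. In every other case it is $\exists\mathbb R$-complete, since series-parallel graphs have treewidth at most two.

\medskip
Finally, we consider the third question. Doubly-nonnegative and completely positive matrices have the same inverse sign patterns when the graph is free \cite{sm}, and also on each graph of Theorem \ref{t1}(b). This agreement does not extend to all graphs.

\begin{theorem}\label{t3}
There are a connected graph $\Gamma$ on nine vertices and a $\Gamma$-feasible sign matrix that has no completely positive realization with graph $\Gamma$.
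\end{theorem}

\begin{proof}
Take the five-cycle $1,2,3,9,8$. Add vertices $4,5,6,7$ with the neighborhoods $\{2,3\}$, $\{3,1\}$, $\{1,2\}$, $\{2,3\}$, respectively. In $\mathbb R^3$, put
\[
{\bf w}_4={\bf e}_2+3{\bf e}_3,\quad{\bf w}_5=3{\bf e}_3+4{\bf e}_1,\quad{\bf w}_6=4{\bf e}_1+3{\bf e}_2,\quad{\bf w}_7=3{\bf e}_2+{\bf e}_3,
\]
and consider the sequence
\begin{equation}\label{seq}
{\bf e}_2,\ {\bf w}_4,\ {\bf w}_5,\ {\bf w}_6,\ {\bf w}_7,\ {\bf e}_3.
\end{equation}
Let $J$ be the all-ones matrix. Consecutive terms ${\bf w},{\bf w}'$ satisfy ${\bf w}^T(3I-J){\bf w}'=-1$ and ${\bf w}^T{\bf w}'\le16$. Hence ${\bf w}^TC{\bf w}'<0$ for the positive definite matrix $C=\frac{61}{20}I-J$. By (F1), $C^{-1}$ is positive.

Define $A$ by (\ref{block}), with this $C$ and $N^{-1}=I_4\oplus\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Let the lower left block $-N^{-1}H$ have the rows ${\bf w}_4^T,\dots,{\bf w}_7^T,\omega{\bf e}_1^T,\omega{\bf e}_3^T$. Then $a_{13}=(C^{-1})_{13}+12-\omega^2/3$, and we choose $\omega>0$ to make this zero. The matrix $A$ is doubly nonnegative with graph $\Gamma$. Let $S=S(A^{-1})$.

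Suppose that $S$ has a completely positive realization $A'$ with graph $\Gamma$. Apply (\ref{block}) to $A'$ with $\{1,2,3\}$ first. From now on, $C$ denotes the leading block of its inverse, and $-{\bf w}_k^T$ denotes the row of its matrix $H$ belonging to vertex $k=4,\dots,7$. Each ${\bf w}_k$ is positive on the two neighbors of $k$ and zero in the third coordinate. Since the inverse sign pattern is unchanged, $C$ has negative off-diagonal entries, and consecutive terms of (\ref{seq}) still satisfy ${\bf w}^TC{\bf w}'<0$.

The matrix $A'$ is a sum of matrices ${\bf z}{\bf z}^T$ with ${\bf z}$ supported on a clique of $\Gamma$. Each clique lies in $\{1,2,6\}$, $\{2,3,4,7\}$ or $\{3,1,5,8,9\}$. Minimizing the quadratic form of $A'$ over the variables $4,\dots,9$ therefore expresses $M=C^{-1}$ as a sum of three positive semidefinite matrices, supported on $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. Since $M$ is positive by (F1), there are $t_1,t_2,t_3>0$ with
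\[
m_{ii}\ge m_{i,i+1}/t_i+m_{i-1,i}\,t_{i-1}\qquad(\text{indices modulo }3).
\]
We can arrange equality throughout. First decrease $t_2$, and then $t_3$, to obtain equality for $i=2,3$. Then decrease $t_1$, adjusting $t_2,t_3$ to keep these two equalities; they remain positive. The inequality for $i=1$ fails as $t_1\to0$, so it becomes an equality on the way.

Now $M=\sum_i(m_{i,i+1}/t_i){\bf q}_i{\bf q}_i^T$, where ${\bf q}_i={\bf e}_i+t_i{\bf e}_{i+1}$. As $M$ is invertible and there are three terms, ${\bf q}_i^TC{\bf q}_j=0$ for $i\ne j$. For $t>0$, the inequality $({\bf e}_i+t{\bf e}_{i+1})^TC({\bf e}_{i+1}+t'{\bf e}_{i+2})<0$ is equivalent to
\[
t'>\phi_i(t):=\frac{t\,c_{i+1,i+1}-|c_{i,i+1}|}{|c_{i,i+2}|+t\,|c_{i+1,i+2}|}.
\]
This extends to $t=\infty$, with the first vector read as ${\bf e}_{i+1}$. The function $\phi_i$ is strictly increasing, and $\phi_i(t_i)=t_{i+1}$. So if the inequality holds and $t>t_i$, then $t'>t_{i+1}$.

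Apply this five times along (\ref{seq}), starting from ${\bf e}_2$ with $i=1$ and $t=\infty$. The successive indices are $1,2,3,1,2,3$. The last vector is ${\bf e}_3+0\cdot{\bf e}_1$, so we obtain $0>t_3$, a contradiction.
\end{proof}

\end{document}
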